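# A Randomized Nearly Linear Time Algorithm with Ratio Below Δ for the Multi-Integer Set Cover Problem

Claude

*Autonomous unpublished manuscript*

**In the *multi-integer set cover* problem, each of $m$ subsets of an $n$-element ground set has a demand, which must be met by the capacity of a single one of its elements. The weighted sum of the capacities is to be minimized. Hochbaum and Levin [Networks 53 (2009), 63–66] gave a $\Delta$-approximation algorithm with running time $O(m\log n+\Delta m)$, where $\Delta$ is the largest size of a set. We give a randomized algorithm whose running time is linear up to polylogarithmic factors and whose expected ratio is $\Delta-(1-o(1))\Delta\ln\ln D/\ln D$. Here $D$ bounds the number of sets containing an element, and the $o(1)$ term vanishes as $D$ grows, uniformly in $\Delta$. For the *facility terminal cover* problem, the case $\Delta=2$, this matches the known unique games hardness bound up to the $o(1)$ term. We also prove that for every fixed $\Delta\ge3$, the semidefinite relaxation with any fixed number of Sherali–Adams rounds has integrality gap at least $\Delta-O((\ln\ln n)^4/\ln n)$ for infinitely many $n$. Thus the saving of order $1/\sqrt{\log n}$ that these relaxations give for vertex cover does not extend to hypergraphs.**

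**Keywords:** approximation algorithms; set cover; vertex cover; semidefinite programming; integrality gap

## 1. INTRODUCTION

An instance of the *multi-integer set cover* problem (MISC) consists of a ground set $V$ with weights $w_v\ge0$, and non-empty sets $S_1,\ldots,S_m\subseteq V$ with demands $d_i\ge0$. A solution assigns capacities $c_v\ge0$ such that $\max_{v\in S_i}c_v\ge d_i$ for every $i$. Its cost is $\sum_v w_vc_v$. When the sets are the edges of a graph, this is the *facility terminal cover* problem (FTC) of Xu et al. [20]. FTC with unit weights is also known as power vertex cover [1].

We write OPT for the minimum cost. A randomized algorithm has *expected ratio* $\rho$ if it always returns a feasible solution, and the expected cost is at most $\rho\cdot\mathrm{OPT}$. Let $\Delta=\max_i|S_i|\ge2$, and let $D$ be an upper bound on the number of sets containing any one element.

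Xu et al. [20] obtained ratio $2e$ for FTC. Hochbaum and Levin [8] introduced MISC and obtained ratio $\Delta$ in $O(m\log n+\Delta m)$ time. Koufogiannakis and Young [16] proved the same ratio for a greedy algorithm that handles arbitrary covering constraints on $\Delta$ variables. Applied to MISC, their algorithm takes linear time.

With unit demands, MISC becomes the *set cover* problem and FTC becomes the *vertex cover* problem. Saving a constant in the ratio is NP-hard according to recent preprints, for $\Delta=2$ [18] and for fixed $\Delta\ge4$ [14]. Smaller savings are obtained by solving semidefinite programs. Halperin [6] saves $\Omega(\ln\ln D/\ln D)$ for fixed $\Delta$. His ratio for graphs is $2-(2-o(1))\ln\ln D/\ln D$, and Austrin et al. [3] proved a matching unique games hardness bound. In terms of $n=|V|$, Karakostas [12] obtained ratio $2-\Omega(1/\sqrt{\log n})$ for vertex cover by adding triangle inequalities to the relaxation. For $\Delta\ge3$ the known saving has remained of order $\ln\ln n/\ln n$.

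We make two contributions. The first is an algorithm for MISC with expected ratio

$$\rho(\Delta,D)=\Delta\left(1-\frac{\ln\ln D-7\sqrt{\ln\ln D}}{\ln D}\right)<\Delta$$

and nearly linear running time. It applies to all weights and demands, all $\Delta$, and all $D\ge D_0$, where $D_0$ is a large absolute constant. A smaller $D$ can be replaced by $D_0$. Compared with [8, 16], the better ratio comes at the price of randomization and a polylogarithmic factor in the time.

We know of no earlier nearly linear time algorithm with this guarantee, even for unit demands. In that special case our claim concerns the running time only. Indeed, for fixed $\Delta\ge3$, the polynomial time bound stated in [6] has the larger coefficient $\Delta(\Delta-1)$ where ours has $\Delta$. We do not use that bound.

The second contribution explains the difference between graphs and hypergraphs. For fixed $\Delta\ge3$, we construct unweighted set cover instances with integrality gap at least $\Delta-O((\ln\ln n)^4/\ln n)$. This holds for the semidefinite relaxation with triangle inequalities and any fixed number of Sherali–Adams rounds. Relative to these relaxations, and as a function of $n$, the saving of our algorithm is therefore best possible up to a factor $O((\ln\ln n)^3)$.

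As in [8], $A^{(1)}=\sum_i|S_i|$ is the size of the input. We may assume that all weights and demands are positive and that every element lies in some set. An arithmetic operation on reals, or the drawing of a normal variable, counts as one step. Vectors are in boldface, and $X\bullet Y=\operatorname{tr}(XY)$ for symmetric matrices. We put

$$L=\ln D,\qquad \lambda=\ln L,\qquad \varepsilon=1/L,\qquad K=\lceil L^2\rceil .$$

Inequalities between these quantities are asserted for $D\ge D_0$. All implicit constants in Sections 2 and 3 are absolute.

Section 2 gives a relaxation and a rounding procedure that tolerates violated constraints. Section 3 uses this tolerance to obtain the nearly linear time algorithm. Section 4 proves the integrality gap.

## 2. FORMULATION AND A SEMIDEFINITE ROUNDING ALGORITHM

We first limit the number of capacities that have to be considered together. A *chain instance* has a set $P$ of *levels*, partitioned into chains of at most $K$ levels each. Level $p$ has a *price* $a_p>0$, and prices grow by a factor of at least $1+\varepsilon$ at each step up a chain. There are non-empty *requirements* $e_1,\ldots,e_m\subseteq P$, each of size at most $\Delta$, and every chain meets at most $D$ of them.

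A solution buys an initial segment of each chain, so that every requirement contains a bought level. It pays the highest bought price in each chain. Equivalently, it pays $b_p$ for each bought level $p$, where $b_p$ is $a_p$ minus the preceding price in the chain, if there is one. The growth of the prices gives

$$a_p\le(1+1/\varepsilon)\,b_p\le2Lb_p. \tag{1}$$

The following reduction combines geometric grouping, used for FTC in [20], with the shifting technique of [9].

**Lemma 1.** *From a* MISC *instance one can construct $K$ chain instances in $O(KA^{(1)})$ time, each with $|P|\le\sum_i|e_i|=A^{(1)}$. A solution to any of them yields a* MISC *solution of no greater cost, and one of them has optimum at most $(1+\varepsilon)^2\mathrm{OPT}$.*

**Proof.** For each $v$, sort the numbers $w_vd_i$ with $v\in S_i$. Repeatedly take the largest remaining number $a$, create a level of price $a$, and assign to it all remaining $i$ with $w_vd_i>a/(1+\varepsilon)$. Let $e_i$ consist of the levels to which $i$ is assigned. Number the levels of $v$ by increasing price. In instance $s\in\{0,\ldots,K-1\}$, cut this sequence into chains after every index congruent to $s$ modulo $K$.

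Given a solution to a chain instance, let $w_vc_v$ be the largest price bought among the levels of $v$, or zero if none is bought. These capacities are feasible and cost no more.

Conversely, take optimal capacities. For each $v$, buy all its levels up to the highest one, $j$, that is assigned some $i$ with $d_i\le c_v$, if there is such a level. This is feasible, and $a_j\le(1+\varepsilon)w_vc_v$. In instance $s$ we pay $a_j+\sum_{l<j,\ l\equiv s}a_l$ for $v$. Since $\sum_{l<j}a_l\le a_j/\varepsilon$, the average payment over $s$ is at most $(1+1/(K\varepsilon))a_j\le(1+\varepsilon)a_j$. ∎

For fixed $\Delta$, Lemma 1 also transfers polynomial time set cover algorithms to MISC. Give level $p$ weight $b_p$, and replace $e_i$ by all sets obtained by choosing a level at or below each of its members. The largest downward closed subset of any cover is then a solution to the chain instance. We work with the chains directly, because this expansion is exponential in $\Delta$.

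Fix a chain instance. In sums and averages over $e_i$, we repeat one member so that there are exactly $\Delta$ terms. Using threshold variables as in [10], let $z_p\in\{0,1\}$ indicate that $p$ is bought, and let $z_0=1$. Replacing these numbers by vectors gives the relaxation

$$
\begin{array}{llll}
&\min&\sum_{p\in P}b_p\|\mathbf z_p\|^2&\\[2pt]
\text{(SDP)}&\text{subject to}&\|\mathbf z_0\|=1&\\[2pt]
&\text{(a)}&\pm\,\mathbf z_p\cdot\mathbf z_0\le\|\mathbf z_p\|^2&p\in P\\[2pt]
&\text{(b)}&\|\mathbf z_p-\mathbf z_q\|^2\le\|\mathbf z_q\|^2-\|\mathbf z_p\|^2&q\text{ below }p\text{ in a chain}\\[2pt]
&\text{(c)}&\frac1{\Delta-1}\big\|\sum_{p\in e_i}\mathbf z_p-\mathbf z_0\big\|^2\le\sum_{p\in e_i}\|\mathbf z_p\|^2-\|\mathbf z_0\|^2&i=1,\ldots,m.
\end{array}
$$

Every 0–1 solution satisfies these constraints. In particular, (c) holds because $1\le\sum_{p\in e_i}z_p\le\Delta$.

A *near-solution with budget $T$* consists of vectors with $\|\mathbf z_0\|=1$ and a set $R\subseteq P$ with the following properties:

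1. $\sum_pb_p\|\mathbf z_p\|^2\le(1+\varepsilon)T$.
2. $\sum_{p\in R}a_p\le\varepsilon T$.
3. Each constraint (a)–(c) involving no level of $R$ is violated by at most $\varepsilon/\Delta$.

We round a near-solution with Gaussian thresholds followed by a repair step, an idea taken from [6, 13]. Let

$$\theta=\frac{\lambda-6\sqrt\lambda}{L},\qquad\delta=\frac{\lambda^2}{L},\qquad t=\sqrt{2\lambda}-3,$$

so that $\theta+\varepsilon\le\delta/\lambda$. Define

$$\xi_p=\Delta\|\mathbf z_p\|^2,\qquad\mathbf u_p=\frac{\Delta}{\sqrt{\Delta-1}}\big(\mathbf z_p-(\mathbf z_p\cdot\mathbf z_0)\mathbf z_0\big).$$

A level $p\notin R$ is *high* if $\xi_p\ge1+\theta$, *low* if $\xi_p<1-\delta$, and *middle* otherwise.

The rounding algorithm:

**Step 0:** {project} Draw a standard Gaussian vector $\mathbf g$, and set $G_p=\mathbf g\cdot\mathbf u_p$.

**Step 1:** {fixed choices} Select all levels of $R$ and all high levels.

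**Step 2:** {random choices} Select each middle level with $G_p<t$, and each low level with $G_p<-3\sqrt\lambda$.

**Step 3:** {repair} In each $e_i$ containing no level selected in Steps 1 and 2, select the first level of largest $\xi_p$. Buy all selected levels and all levels below them.

The output is feasible. To bound its cost we record four estimates. Orthogonal projection does not increase lengths, so

$$\|\mathbf u_p\|^2\le2\xi_p. \tag{2}$$

If $q$ is below $p$ and neither is in $R$, then (b) gives

$$0\le\|\mathbf u_p-\mathbf u_q\|^2\le2(\xi_q-\xi_p+\varepsilon). \tag{3}$$

Let $\bar{\mathbf u}_i$ and $\bar\xi_i$ denote averages over $e_i$. If $e_i\cap R=\emptyset$, then (c) gives

$$0\le\|\bar{\mathbf u}_i\|^2\le\bar\xi_i-1+\varepsilon. \tag{4}$$

Finally, for a middle level $p$, (a) gives

$$\|\mathbf u_p\|^2\ge\xi_p-\frac{(\xi_p+\varepsilon)^2-\xi_p}{\Delta-1}\ge1-2\delta, \tag{5}$$

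since the numerator is at most $2\theta+5\varepsilon\le\delta$. We also use the tail bound $\Pr[\mathbf g\cdot\mathbf u\ge s]\le\exp(-s^2/(2\|\mathbf u\|^2))$ for $s>0$.

**Lemma 2.** *For $q\notin R$, let $E_q$ be the event that a high or middle level at or above $q$ is selected in Steps 1 and 2. Then $\Pr[E_q]\le\xi_q/(1+\theta-\varepsilon)$.*

**Proof.** If a high level lies at or above $q$, then $\xi_q\ge1+\theta-\varepsilon$ by (3), and the claim follows. Otherwise we may assume that a middle level $p^*$ lies at or above $q$. Then $\xi_q\ge1-\delta-\varepsilon$.

By (5), $(t+1)/\|\mathbf u_{p^*}\|\le t+2$. Integrating the normal density over $[t+2,t+5/2]$ gives

$$\Pr[G_{p^*}\ge t+1]\ge\frac{e^{\sqrt{\lambda/2}}}{6L}\ge4\delta .$$

By (3), every middle level $p$ of this chain has $\|\mathbf u_p-\mathbf u_{p^*}\|^2\le3\delta$. The probability that one of them has $G_p<G_{p^*}-1$ is thus at most $Ke^{-1/(6\delta)}\le\delta$. Hence, with probability at least $3\delta$, Step 2 selects no middle level of the chain. The claim follows from $(1-3\delta)(1+\theta-\varepsilon)\le1-\delta-\varepsilon$. ∎

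**Lemma 3.** *A given requirement is repaired in Step 3 with probability at most $1/(DL^2)$, and only middle levels are used for repairs.*

**Proof.** Only a requirement $e_i$ consisting of low and middle levels can need repair. By (4), $\bar\xi_i\ge1-\varepsilon$, so its level of largest $\xi_p$ is middle.

Let $f$ be the fraction of its $\Delta$ terms that are low. Then $1-\varepsilon\le\bar\xi_i\le1+\theta-f\delta$, so $f\le1/\lambda$. If Step 2 selects nothing in $e_i$, then

$$\mathbf g\cdot\bar{\mathbf u}_i\ge t-f(t+3\sqrt\lambda)\ge t-1 .$$

By (4), $\|\bar{\mathbf u}_i\|^2\le\theta+\varepsilon$. Moreover,

$$(t-1)^2/2=\lambda-4\sqrt{2\lambda}+8\ge(\theta+\varepsilon)(L+2\lambda).$$

The probability is therefore at most $e^{-L-2\lambda}=1/(DL^2)$. ∎

We now add up the costs. Let $B=\sum_pb_p\xi_p\le(1+\varepsilon)\Delta T$. Buying $R$ and the levels below it costs at most $\varepsilon T$. By Lemma 2, the levels $q\notin R$ for which $E_q$ occurs cost at most $B/(1+\theta-\varepsilon)$ in expectation.

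By (2), a low level is selected with probability at most $e^{-2\lambda/\xi_p}\le\xi_p/L^2$. By (1), the selected low levels and the levels below them cost at most $2\varepsilon B$ in expectation.

A middle level lies in at most $D$ requirements and has $a_p\le4Lb_p\xi_p$. By Lemma 3, the repairs cost at most $4\varepsilon B$ in expectation. Since $\theta^2\le\varepsilon$, the four contributions give the following bound.

**Theorem 1.** *For $\Delta\ge2$ and $D\ge D_0$, the rounding algorithm turns a near-solution with budget $T$ into a solution of the chain instance with expected cost at most $(1-\theta+O(\varepsilon))\Delta T$.*

## 3. THE PRIMAL-DUAL ALGORITHM

We find a near-solution by the matrix multiplicative weights method of Arora and Kale [2]. In each iteration we compute a maximal fractional packing of the violated constraints, as in the covering algorithm of Bar-Yehuda and Even [4]. A small packing yields the set $R$. A large packing yields a violated inequality of bounded norm, whatever the weights are.

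Assume for now that $\Delta\le2L$. Fix a chain instance and a budget $T>0$. Let $N=|P|+1$, $\beta_0=1$, and $\beta_p=b_p/T$ for $p\in P$. A system of vectors $\mathbf z$ is *normalized* if $\sum_{p\in P\cup\{0\}}\beta_p\|\mathbf z_p\|^2=1$.

A symmetric matrix $Q$ indexed by $P\cup\{0\}$ defines the form $Q(\mathbf z)=\sum_{p,q}Q[p,q]\,\mathbf z_p\cdot\mathbf z_q$. Call $Q$ *bounded* if $\sum_q|Q[p,q]|\le\beta_p$ for every $p$. In that case

$$\sum_{p,q}|Q[p,q]|\,\|\mathbf z_p\|\|\mathbf z_q\|\le\sum_p\beta_p\|\mathbf z_p\|^2, \tag{6}$$

so the matrix $\hat Q[p,q]=Q[p,q]/\sqrt{\beta_p\beta_q}$ has spectral norm at most 1.

Write the constraints (a)–(c) as $Q_j(\mathbf z)\ge0$, where $Q_j$ is the right side minus the left side. Each constraint involves between 1 and $\Delta$ levels, and we write $j\ni p$ if it involves $p$. The absolute values of the entries of $Q_j$ sum to at most $6\Delta$. Set

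$$\gamma=\frac{\varepsilon^2}{2\Delta},\qquad\kappa=\frac{\varepsilon^3}{72\Delta^3},\qquad J=\left\lfloor\frac{4\ln N}{\kappa^2}\right\rfloor+1 .$$

The packing algorithm:

**Step 0:** {start} Let $Y$ be the $N\times N$ zero matrix.

**Step 1:** {primal vectors} Compute a normalized system $\mathbf z$ such that every bounded $Q$ satisfies

$$\big|Q(\mathbf z)-\hat Q\bullet e^Y/\operatorname{tr}e^Y\big|\le\kappa. \tag{7}$$

**Step 2:** {budget test} If $\sum_{p\in P}\beta_p\|\mathbf z_p\|^2>(1+\varepsilon)\|\mathbf z_0\|^2$, let $Q$ be the form $\|\mathbf z_0\|^2-\sum_{p\in P}\beta_p\|\mathbf z_p\|^2$ and go to Step 4.

**Step 3:** {maximal packing} Set all $y_j=0$. Scan the constraints with $Q_j(\mathbf z)<-(\varepsilon/\Delta)\|\mathbf z_0\|^2$. Raise each such $y_j$ as far as the inequalities $\sum_{j\ni p}y_j\le\beta_p$, $p\in P$, allow. Let $R$ be the set of levels at which equality holds, and let $y=\sum_jy_j$. If $y\le\gamma$, output $\mathbf z/\|\mathbf z_0\|$ and $R$, and stop. Otherwise set $Q=\frac{\gamma}{6\Delta y}\sum_jy_jQ_j$.

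**Step 4:** {update} Set $Y\leftarrow Y+\kappa\hat Q/2$. After the $J$th update, report failure. Otherwise go to Step 1.

**Lemma 4.** *For $\Delta\le2L$, the packing algorithm can be implemented in $A^{(1)}L^{O(1)}\log^3N$ time so that, with probability at least $1-\varepsilon$, (7) holds in all iterations.*

**Proof.** The matrix $Y$ has $O(NK+m\Delta^2)=A^{(1)}L^{O(1)}$ non-zero entries, and its spectral norm is at most $J\kappa/2=L^{O(1)}\log N$. Let $\zeta$ be a sufficiently small constant multiple of $\kappa$. Let $F$ be the Taylor polynomial of $e^{Y/2}$ of degree $O(J\kappa+\log(1/\zeta))$, chosen so that each eigenvalue of $F^2$ is within a factor $1\pm\zeta$ of the corresponding eigenvalue of $e^Y$.

Let $\mathbf z'_p$ be row $p$ of $F$ divided by $\sqrt{\beta_p\operatorname{tr}F^2}$. This system is normalized, and for bounded $Q$,

$$Q(\mathbf z')=\hat Q\bullet F^2/\operatorname{tr}F^2=\hat Q\bullet e^Y/\operatorname{tr}e^Y\pm O(\zeta).$$

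Multiply these vectors by a fresh, suitably scaled Gaussian matrix $H$ with $O(\zeta^{-2}\log(NJ/\varepsilon))$ columns. By the Johnson–Lindenstrauss lemma [11], with probability at least $1-\varepsilon/J$ every inner product changes by at most $\zeta\|\mathbf z'_p\|\|\mathbf z'_q\|$. By (6), every bounded form then changes by at most $\zeta$, and so does the normalizing sum. Normalizing again gives (7).

We need only compute $FH$, since the factor $\operatorname{tr}F^2$ cancels in the normalization. Horner's rule does this with $L^{O(1)}\log^2N$ products of $Y$ with a vector. Steps 2–4 need $A^{(1)}L^{O(1)}$ inner products and other operations. There are at most $J=L^{O(1)}\log N$ iterations. ∎

**Lemma 5.** *Any output of the packing algorithm is a near-solution with budget $T$. If the chain instance has a solution of cost at most $T$, and (7) always holds, then the algorithm does not report failure.*

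**Proof.** Property 1 follows from Step 2. Each constraint scanned in Step 3 involves a level of $R$, which gives property 3. Property 2 follows from (1):

$$\sum_{p\in R}a_p\le2LT\sum_{p\in R}\beta_p\le2LT\Delta\gamma=\varepsilon T .$$

For the second claim, we check that each $Q$ passed to Step 4 is bounded and has $Q(\mathbf z)\le-2\kappa$. The form of Step 2 is bounded by definition, and it has $Q(\mathbf z)=2\|\mathbf z_0\|^2-1\le-\varepsilon/3$.

In Step 3, row $p\in P$ of $Q$ has absolute sum at most $\sum_{j\ni p}y_j\le\beta_p$, and row 0 has absolute sum at most $\gamma\le1$. Here $\|\mathbf z_0\|^2\ge1/3$, so

$$Q(\mathbf z)\le-\frac{\gamma}{6\Delta}\cdot\frac{\varepsilon}{3\Delta}=-2\kappa .$$

By (7), $\hat Q\bullet e^Y\le-\kappa\operatorname{tr}e^Y$ in both cases. The Golden–Thompson inequality and the bound $e^s\le1+s+s^2$ for $|s|\le1$ give

$$\operatorname{tr}e^{Y+\kappa\hat Q/2}\le e^Y\bullet e^{\kappa\hat Q/2}\le(1-\kappa^2/4)\operatorname{tr}e^Y .$$

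After $J$ updates we would have $\operatorname{tr}e^Y\le Ne^{-J\kappa^2/4}<1$. However, every form used in an update is non-negative at a 0–1 solution $z^*$ of cost at most $T$. The quadratic form of $Y$ is therefore non-negative at the non-zero vector $(\sqrt{\beta_p}\,z^*_p)_p$. So $Y$ has a non-negative eigenvalue and $\operatorname{tr}e^Y\ge1$, a contradiction. ∎

To solve MISC, first compute a $\Delta$-approximate solution by [8] or [16], and let $U$ be its cost. Run the packing algorithm on each instance of Lemma 1, with each budget $T=(1+\varepsilon)^jU/\Delta\le2U$, $j=0,1,\ldots$. This makes $L^{O(1)}$ runs. Round every output and return the cheapest solution found, including the initial one.

In one run, $T$ is at least the optimum of the chain instance and at most $(1+\varepsilon)^3\mathrm{OPT}$. By Lemmas 4 and 5, that run fails with probability at most $\varepsilon$, and even then we pay at most $\Delta\cdot\mathrm{OPT}$. By Theorem 1, the expected ratio is at most $(1-\theta+O(\varepsilon))\Delta\le\rho(\Delta,D)$.

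It remains to treat $\Delta>2L$. View each chain instance as a weighted covering problem in which level $p$ costs $a_p$ and covers the at most $D$ requirements that meet its chain at or below $p$. This problem has size at most $KA^{(1)}$. The greedy algorithm has ratio $1+\ln D$ [5], and with a priority queue it takes $O(KA^{(1)}\log A^{(1)})$ time. The best of the $K$ solutions has ratio at most $(1+\varepsilon)^2(1+L)\le\rho(\Delta,D)$. This completes the proof of our main result.

**Theorem 2.** *For all $\Delta\ge2$ and $D\ge D_0$,* MISC *has a randomized algorithm with running time $A^{(1)}(\log A^{(1)})^3(\log D)^{O(1)}$ and expected ratio*

$$\Delta\left(1-\frac{\ln\ln D-7\sqrt{\ln\ln D}}{\ln D}\right).$$

*Its output never costs more than $\Delta\cdot\mathrm{OPT}$. In particular,* FTC *on graphs of maximum degree $D$ has an $m(\log m)^{O(1)}$ time algorithm with expected ratio $2-(2-o(1))\ln\ln D/\ln D$ as $D\to\infty$.*

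## 4. THE INTEGRALITY GAP FOR Δ ≥ 3

For FTC, the coefficient of $\ln\ln D/\ln D$ in Theorem 2 is optimal if the unique games conjecture holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ [3]. We now consider the dependence on $n$ for fixed $\Delta\ge3$. Among identical sets only the one of largest demand matters. We may thus take $D=n^\Delta$, and Theorem 2 gives ratio $\Delta-\Omega(\ln\ln n/\ln n)$.

In this section all weights and demands are 1, and the auxiliary symbols of Sections 2 and 3 are free for reuse. For $r\ge\Delta$, a solution of the relaxation (SDP$_r$) specifies a probability distribution on 0–1 assignments $(X_v)_{v\in U}$ for every $U\subseteq V$ with $|U|\le r$. We require the following:

1. The distributions agree on common variables.
2. The distribution for $U$ covers each $S_i\subseteq U$ with probability 1.
3. The matrix $(\mathbb E[X_uX_v])_{u,v\in V\cup\{0\}}$, where $X_0=1$, is positive semidefinite.

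The objective is to minimize $\sum_v\mathbb E[X_v]$. This is the Sherali–Adams relaxation with a semidefinite constraint. It implies the triangle inequalities of [12], and also the constraints of (SDP) with one level per chain. By Theorem 1, its integrality gap is at most $\Delta-\Omega(\ln\ln n/\ln n)$.

Like the vertex cover examples of [7, 15], our instance is a product space. Those examples are powers of a two-point space. Ours is a power of a small family of functions, which we now define.

Write $k=\Delta\ge3$, and let $h$ be a large integer. We consider functions from $\{0,1\}^h$ to $\mathbb Z_k$. The distance between two functions is the fraction of points at which they differ. The *defect* $\operatorname{def}(F_1,\ldots,F_k)$ is the fraction of points $x$ at which $F_1(x),\ldots,F_k(x)$ are not all distinct. It is 1-Lipschitz in each argument.

Let $\mathcal A\cong\mathbb Z_k^{h+1}$ be the group of affine functions $\chi=\sum_{j=0}^h\chi_jx_j$, where $x_0=1$. Identify a binary string $I$ with the set of points having prefix $I$, and let $1_I$ be its indicator. For a string $I$ of length $|I|<h$, define the group

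$$\mathcal G_I=\{\chi+a1_{I0}+b1_{I1}:\ \chi\in\mathcal A,\ a,b\in\mathbb Z_k\}.$$

It contains $\mathcal A$ with index at most $k^2$. Let $\mathcal F$ be the union of these groups. Define a distribution $\mu$ on $\mathcal F$ by choosing $i\in\{0,\ldots,h-1\}$, then $I$ of length $i$, and then a member of $\mathcal G_I$, each uniformly.

**Lemma 6.** *Let $k\ge3$, and let $\phi_1,\ldots,\phi_k:\mathcal F\to\mathbb R$ be 1-Lipschitz. Suppose that $\sum_j\phi_j(F_j)\le0$ whenever $\operatorname{def}(F_1,\ldots,F_k)=0$. Then $\sigma=-\sum_j\mathbb E_\mu\phi_j$ is non-negative, and for every $j$,*

$$\operatorname{Var}_\mu\phi_j\le3200k^2\,(2^{-h}+h^2\sigma).$$

**Proof.** By symmetry it suffices to treat $\phi=\phi_1$. Let $\sigma_I=-\sum_j\mathbb E_{\mathcal G_I}\phi_j$, and let $\sigma_i$ be the average of $\sigma_I$ over $|I|=i$. Then $\sigma$ is the average of the $\sigma_i$. Write $\partial_Q\phi(F)=\phi(F+Q)-\phi(F)$.

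All norms below are $L_2$ norms for the uniform distribution on $\mathcal A$. Let $\Pi_j$ be the orthogonal projection that averages a function on $\mathcal A$ over the coefficient $\chi_j$.

*Mixed differences.* Fix $I$ of length $i<h$. Its *regions* are $I0$, $I1$, $\{x_{i+1}=0\}\setminus I$ and $\{x_{i+1}=1\}\setminus I$. Every function that is constant on each region belongs to $\mathcal G_I$. Let $Q$ and $Q'$ be two such functions with disjoint supports.

Choose $U_2,\ldots,U_k$, constant on each region, so that $0,U_2(x),\ldots,U_k(x)$ are distinct for every $x$. Since $k\ge3$, we can arrange that $U_2=Q$ on the support of $Q$ and $U_3=Q'$ on the support of $Q'$. For $F\in\mathcal G_I$ and $s,s'\in\{0,1\}$, the tuple

$$(F+sQ+s'Q',\ F+U_2-sQ,\ F+U_3-s'Q',\ F+U_4,\ldots,F+U_k)$$

has defect zero. Let $\ell_{ss'}(F)\ge0$ be the value of $-\sum_j\phi_j$ on this tuple. Its mean over $\mathcal G_I$ is $\sigma_I$, which shows that $\sigma_I\ge0$. The terms with $j\ge2$ cancel in the identity

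$$\ell_{10}+\ell_{01}-\ell_{00}-\ell_{11}=\partial_Q\partial_{Q'}\phi .$$

Hence $|\partial_Q\partial_{Q'}\phi|$ has mean at most $4\sigma_I$ on $\mathcal G_I$, and at most $4k^2\sigma_I$ on $\mathcal A$. If the support of $Q$ has density at most $q$, the Lipschitz condition bounds this function by $2q$. Therefore

$$\|\partial_Q\partial_{Q'}\phi\|^2\le8k^2q\,\sigma_I. \tag{8}$$

When $Q$ is supported in $I0$ or in $I1$, the norm is at most $\alpha_I=2k\sqrt{2^{-i}\sigma_I}$.

*First differences.* Fix $a\in\mathbb Z_k$. For $|I|\le h$, let $f_I$ be the restriction of $\partial_{a1_I}\phi$ to $\mathcal A$. For $|I|=i<h$, put $\Pi=\Pi_{i+1}$ and $H=x_{i+1}-1_{I1}$. With $b$ uniform in $\mathbb Z_k$,

$$
\begin{aligned}
f_I-f_{I0}-f_{I1}&=\partial_{a1_{I0}}\partial_{a1_{I1}}\phi,\\
\Pi f_{I0}-f_{I0}&=\mathbb E_b\,\partial_{a1_{I0}}\partial_{bx_{i+1}}\phi,\\
\Pi f_{I1}&=\mathbb E_b\big[\partial_{(a+b)1_{I1}}\partial_{bH}\phi-\partial_{b1_{I1}}\partial_{bH}\phi\big].
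\end{aligned}
$$

The last identity uses the fact that $\phi(\chi+(a+b)1_{I1})-\phi(\chi+b1_{I1})$ averages to zero over $b$. By (8), $f_I$ is within $4\alpha_I$ of $\Pi f_{I0}+(f_{I1}-\Pi f_{I1})$. These two summands are orthogonal, so

$$\|f_I\|\le\big(\|f_{I0}\|^2+\|f_{I1}\|^2\big)^{1/2}+4\alpha_I .$$

Let $s_i=(\sum_{|I|=i}\|f_I\|^2)^{1/2}$. Minkowski's inequality gives $s_i\le s_{i+1}+8k\sqrt{\sigma_i}$, and the Lipschitz condition gives $s_h\le2^{-h/2}$. Since $\sum_i\sqrt{\sigma_i}\le h\sqrt\sigma$, we obtain for all $I$ and $a$ that

$$\|\partial_{a1_I}\phi\|\le\tau:=2^{-h/2}+8kh\sqrt\sigma. \tag{9}$$

*The variance.* Let $\psi=\Pi_0\phi$ and $c=\mathbb E_{\mathcal A}\phi$. By (9) with the empty string, $\|\psi-\phi\|\le\tau$. With $a,b$ independent and uniform,

$$\Pi_{i+1}\psi-\psi=\mathbb E_{a,b}\big[\partial_{a(1-x_{i+1})}\partial_{bx_{i+1}}\phi-\partial_{a(1-x_{i+1})}\partial_{ax_{i+1}}\phi\big].$$

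Apply (8) with $q=1/2$ and a string $I$ of length $i$ satisfying $\sigma_I\le\sigma_i$. This gives $\|\Pi_{i+1}\psi-\psi\|^2\le16k^2\sigma_i$. By the Efron–Stein inequality,

$$\|\psi-c\|^2\le\sum_{j=1}^h\|\psi-\Pi_j\psi\|^2\le16k^2h\sigma\le\tau^2 .$$

Thus $\|\phi-c\|\le2\tau$. Finally, for any $I,a,b$,

$$\phi(\chi+a1_{I0}+b1_{I1})-c=\big(\phi-c+\partial_{a1_{I0}}\phi+\partial_{b1_{I1}}\phi+\partial_{a1_{I0}}\partial_{b1_{I1}}\phi\big)(\chi).$$

As $\alpha_I\le2k\sqrt{h\sigma}\le\tau$, the right side has norm at most $5\tau$. Averaging over $I,a,b$ gives $\operatorname{Var}_\mu\phi\le25\tau^2$, which implies the claim. ∎

For members of $\mathcal F^M$, define the defect as the sum of the $M$ coordinate defects. Let $\nu=1/(3200k^3h^2)$. The next lemma is a version for $k$ functions of Maurey's property $(\tau)$ [17], and it passes to products by the same induction.

**Lemma 7.** *Let $g_1,\ldots,g_k:\mathcal F^M\to[0,\infty)$ satisfy $\prod_jg_j(\mathbf F_j)\le\exp(\nu\operatorname{def}(\mathbf F_1,\ldots,\mathbf F_k))$ for all arguments. Then $\prod_j\mathbb E_{\mu^M}g_j\le\exp(\nu M2^{-h})$.*

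**Proof.** Let $M=1$. We may assume that no $g_j$ vanishes identically. Put $\phi_j=\nu^{-1}\ln g_j$, allowing the value $-\infty$. For $j=1,\ldots,k$ in turn, replace $\phi_j(F_j)$ by the minimum, over the other arguments, of

$$\operatorname{def}(F_1,\ldots,F_k)-\sum_{l\ne j}\phi_l(F_l).$$

This does not decrease $\phi_j$, preserves the hypothesis, and makes $\phi_j$ finite and 1-Lipschitz. In particular $|\phi_j-\mathbb E\phi_j|\le1$. Using $e^s\le1+s+s^2$ for $|s|\le1$, and then Lemma 6, we get

$$\sum_j\ln\mathbb E\,e^{\nu\phi_j}\le-\nu\sigma+\nu^2\sum_j\operatorname{Var}\phi_j\le-\nu\sigma+\nu(2^{-h}+\sigma)=\nu2^{-h}.$$

For $M>1$, let $\bar g_j(F)$ be the mean of $g_j$ with the first coordinate fixed at $F$. Fix $F_1,\ldots,F_k$ and apply the induction hypothesis to the remaining coordinates, after dividing $g_1$ by $\exp(\nu\operatorname{def}(F_1,\ldots,F_k))$. This gives

$$\prod_j\bar g_j(F_j)\le\exp\big(\nu\operatorname{def}(F_1,\ldots,F_k)+\nu(M-1)2^{-h}\big).$$

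Divide $\bar g_1$ by $\exp(\nu(M-1)2^{-h})$ and apply the case $M=1$. ∎

We can now define the instance. Let $W$ be a list of $h2^hk^{h+3}$ functions, with repetitions, whose uniform distribution is $\mu$. It has one entry for each choice of $i<h$, a point of $\{0,1\}^h$ whose first $i$ bits form $I$, and $\chi,a,b$.

Let $M=kh2^h/\nu$ and $V=W^M$. The sets to be covered are all $k$-element subsets of $V$ with defect at most $2^{1-h}M$. For fixed $k$ we have $\ln n=\Theta(h^42^h)$, and hence

$$2^{-h}=O\big((\ln\ln n)^4/\ln n\big). \tag{10}$$

Call a subset of $V$ *free* if it contains none of the sets to be covered.

**Lemma 8.** *This instance has $\mathrm{OPT}\ge(1-2^{-h})n$.*

**Proof.** The complement $Z$ of a cover is free. Let $Z'\subseteq\mathcal F^M$ be the set of sequences of functions occurring in $Z$. Any $k$ members of $Z'$ have defect greater than $2^{1-h}M$. This also holds if two of them coincide, because the defect is then $M$.

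Apply Lemma 7 with every $g_j$ equal to $\exp(2^{1-h}\nu M/k)$ on $Z'$ and zero elsewhere. It gives $\mu^M(Z')^k\le\exp(-\nu M2^{-h})=e^{-kh}$. Hence $|Z|/n\le\mu^M(Z')\le2^{-h}$. ∎

The fractional solution comes from a random set that rarely misses any given $S_i$. We correct its local distributions by mixing in noise, in the spirit of [19].

**Lemma 9.** *For fixed $r\ge k\ge3$ and large $h$, the value of* (SDP$_r$) *on this instance is at most $(1/k+O(2^{-h}))n$.*

**Proof.** Choose $l\in\{1,\ldots,M\}$, $x\in\{0,1\}^h$ and $a\in\mathbb Z_k$ uniformly. Let $C$ consist of the elements whose $l$th function takes the value $a$ at $x$. Each element lies in $C$ with probability $1/k$. The set $C$ meets $S_i$ whenever the $k$ values on $S_i$ are distinct, so it misses $S_i$ with probability at most $2^{1-h}$.

Put $\omega=1/(3r)$ and $\alpha=2^{r+2-h}\omega^{-r}<1$. With probability $1-\alpha$, let $Z=V\setminus C$. With probability $\alpha$, let $Z$ contain each element independently with probability $\omega$. Define $y_B=\Pr[B\subseteq Z]$ if $B$ is free, and $y_B=0$ otherwise.

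For $B\subseteq U$ and $|U|\le r$, give the assignment on $U$ whose zero set is $B$ the mass

$$\pi_U(B)=\sum_{B\subseteq B'\subseteq U}(-1)^{|B'\setminus B|}\,y_{B'} .$$

By Möbius inversion, $\sum_{B\subseteq B'\subseteq U}\pi_U(B')=y_B$. So the masses sum to 1 and are consistent between different sets $U$. They vanish when $B$ is not free.

We check that $\pi_U(B)\ge0$ for free $B$, treating the two components of $Z$ separately. The first would contribute a non-negative amount if no term had been set to zero. At most $2^r$ terms were changed, each by at most $2^{1-h}$, so it contributes at least $-2^{r+1-h}$. The second contributes at least

$$\alpha\omega^{|B|}\Big(1-\sum_{j\ge1}(r\omega)^j\Big)\ge\alpha\omega^r/2=2^{r+1-h}.$$

This proves conditions 1 and 2. Since $k\ge3$, every set of at most two elements is free. The first and second moments are therefore those of the indicator vector of the random set $V\setminus Z$, which proves condition 3. Finally, $\mathbb E[X_v]\le1/k+\alpha$ for every $v$. ∎

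Lemmas 8 and 9 give a gap of at least $k-O(2^{-h})$. Together with (10) and the upper bound at the start of the section, this proves our last result.

**Theorem 3.** *Fix $r\ge\Delta\ge3$. For infinitely many $n$ there is an $n$-element instance with unit weights, unit demands and sets of size $\Delta$ on which* (SDP$_r$) *has integrality gap at least*

$$\Delta-O\big((\ln\ln n)^4/\ln n\big).$$

*For all large $n$, the gap on every $n$-element instance of this kind is at most $\Delta-\Omega(\ln\ln n/\ln n)$.*
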